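# Covariate selection without the Hodges penalty: exact limits in normal linear models with many covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Covariate selection can make an estimator of the average causal effect (ACE) more precise when few covariates matter. This gain is usually thought to require a loss of precision at other parameter values. We determine the trade-off for normal linear treatment and outcome models with a well-conditioned design and $p/n\to\kappa\in(0,1)$.

Call an estimator *safe* if its mean squared error is at most $1+o(1)$ times that of least squares with all covariates, uniformly over all parameters, sparse or not. We prove that a safe estimator can achieve a first-order gain throughout a sparse class if and only if *both* models have $O(\sqrt n)$ nonzero coefficients. When both have $o(\sqrt n)$, the best safe estimator recovers a universal fraction of the oracle's gain. This fraction lies strictly between one half and one, and is the value of a Gaussian estimation problem on the cone of $2\times2$ positive semidefinite matrices. The same problem gives the optimal gain under any bound on the worst-case loss.

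The limits are attained by a randomized procedure that selects treatment and outcome coefficients in pairs. We also attain the same gain for a binary treatment, assuming normal covariates, a single-index propensity score and sparsity $o(\sqrt n/\log p)$. No matching upper bound is claimed in that setting.

**Keywords:** Average treatment effect; Group selection; Many covariates; Superefficiency; Variable selection

## 1. Introduction

An investigator with many potential confounders can adjust for all of them. The resulting "saturated" estimator is unbiased under a linear outcome model, but it is noisy when the number of covariates is comparable to the sample size. Koch, Vock, and Wolfson (2018) proposed GLiDeR, which selects covariates by a group lasso that pairs each covariate's treatment and outcome coefficients. GLiDeR had smaller mean squared error (MSE) than the saturated method in every scenario of their main comparison. They nevertheless warned that it might perform poorly at other parameter values, as Hodges' estimator does. The same concern applies to the outcome-adaptive lasso (Shortreed and Ertefaie, 2017); see Moosavi, Häggström, and de Luna (2023) for a review.

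In fixed dimension the concern cannot be removed. Estimators that select consistently have unbounded worst-case relative risk (Leeb and Pötscher, 2008). For a scalar target, any first-order improvement on the efficient estimator at one point forces a loss nearby (Hájek, 1972). Hodges and Lehmann (1952), Bickel (1984), and Armstrong, Kline, and Sun (2023) study how much can be gained for a given worst-case loss. In the scalar normal problem of that literature, with unrestricted bias, accepting no loss means obtaining no gain.

Known ways around this obstacle change the problem. Hansen (2016) uses a loss of dimension at least three. Brown (1990) and Spiess (2017) improve on a single least squares coefficient, but assume a known covariate mean and an exogenous treatment, respectively. Double selection (Belloni, Chernozhukov, and Hansen, 2014) has uniform guarantees within an assumed sparse class.

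We show that with proportionally many covariates, more than half of the benefit of selection can be had with no first-order loss anywhere, under arbitrary measured confounding. We identify the largest such fraction and the exact order of sparsity at which the phenomenon disappears. The answer requires the two models to be considered together. If sparsity is *assumed*, one sufficiently sparse model allows root-$n$ estimation (Bradic et al., 2019). For a safe gain, one sparse model is not enough, even if all of its coefficients vanish.

Several ingredients come from earlier work:

- Stein (1964) improved a variance estimator using the one-sided information in a regression sum of squares. The matrix version of this constraint appears in multivariate variance components (Anderson, Anderson, and Olkin, 1986).
- Liu, Mukherjee, and Robins (2020) use quadratic statistics to assess the bias of causal estimators.
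- Separating selection from estimation by added noise follows Rasines and Young (2023) and Leiner et al. (2025).
- A transition at square-root sparsity is familiar from signal detection (Baraud, 2002; Ingster, Tsybakov, and Verzelen, 2010).

To our knowledge, the resulting limits on covariate selection are new.

Section 2 defines the problem and its Gaussian limit. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendices.

## 2. Preliminaries

### 2.1 The gain from covariate selection

Let $\mathbf V$ be a fixed $n\times p$ covariate matrix of rank $p$, and put $m=n-p$. Until Section 4.2, the treatment and outcome vectors follow
$$
A=\mathbf V\gamma+\tau\eta,\qquad Y=\Delta A+\mathbf V\alpha+\sigma e, \tag{1}
$$
where $\eta$ and $e$ are independent $N(0,I_n)$. Under ignorability, $\Delta$ is the ACE of a unit increase in treatment. The parameter $\vartheta=(\Delta,\alpha,\gamma,\sigma,\tau)$ ranges over the set $\Theta_n$ restricted only by $\sigma,\tau>0$. Let $\Theta_n(s_A,s_Y)$ be the subset on which $\|\gamma\|_0\le s_A$ and $\|\alpha\|_0\le s_Y$. Write $s=\max(s_A,s_Y)$.

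The risk of a possibly randomized estimator is $R(\tilde\Delta,\vartheta)=(\tau^2/\sigma^2)E(\tilde\Delta-\Delta)^2$. The saturated estimator $\hat\Delta$, from least squares of $Y$ on $(A,\mathbf V)$, has risk $1/(m-2)$. An oracle that adjusts only for the $j$ covariates appearing in either model has risk $1/(n-j-2)$. We therefore define
$$
\operatorname{Gain}(\tilde\Delta,\vartheta)=\frac{R(\hat\Delta,\vartheta)-R(\tilde\Delta,\vartheta)}{d_n},\qquad d_n=\frac1m-\frac1n .
$$
The oracle's gain tends to one when $s=o(n)$. If $p/n\to\kappa$, a gain of $g$ corresponds to an MSE of $1-\kappa g+o(1)$ times that of $\hat\Delta$.

For $t\ge0$, a sequence of estimators is *$t$-safe* if
$$
\liminf_n\ \inf_{\vartheta\in\Theta_n}\operatorname{Gain}(\tilde\Delta,\vartheta)\ge-t .
$$
Safe means $0$-safe. The best gain that can be guaranteed on the sparse class is
$$
F(t)=\sup_{t\text{-safe }\tilde\Delta}\ \liminf_n\ \inf_{\vartheta\in\Theta_n(s_A,s_Y)}\operatorname{Gain}(\tilde\Delta,\vartheta).
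$$

### 2.2 A Gaussian problem on a cone

Let $Z$ be a symmetric $2\times2$ matrix with independent entries $Z_{11},Z_{22}\sim N(0,2)$ and $Z_{12}\sim N(0,1)$. We observe $W=M+Z$, where $M$ is positive semidefinite, written $M\succeq0$. Estimating $M_{12}$ by $W_{12}+h(W)$ instead of $W_{12}$ reduces the risk by
$$
\Gamma(h,M)=1-E\{Z_{12}+h(M+Z)\}^2 .
$$
Taking the supremum over measurable $h$, define
$$
g(t)=\sup\{\Gamma(h,0):\ \Gamma(h,M)\ge-t\text{ for all }M\succeq0\}. \tag{2}
$$

Because $M_{12}^2\le M_{11}M_{22}$, the diagonal of $W$ indicates how far the off-diagonal entry can be shrunk. With $r(z)=\{1-\Phi(z)\}/\phi(z)$ the normal Mills ratio, let
$$
f(x)=\min\left\{1,\ 0.7\,r\!\left(\frac{1+x}{2}\right)\right\},\qquad h_0(W)=-f(W_{11})f(W_{22})W_{12}.
$$

**Lemma 1.** *We have $\Gamma(h_0,M)>0$ for every $M\succeq0$, and $\Gamma(h_0,0)>1/2$. Moreover, $1/2<g(t)<1$ for every finite $t\ge0$.*

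## 3. GuARD

We call the procedure GuARD (Group selection with an Audit of Rejected Directions).

### 3.1 Notation

Let $P$ and $P_S$ project onto the columns of $\mathbf V$ and of its submatrix $\mathbf V_S$. Model (1) is a bivariate regression of $(A,Y)$ on $\mathbf V$, with coefficient matrix and error covariance
$$
B=(\gamma,\ \alpha+\Delta\gamma),\qquad
\Omega=\begin{pmatrix}\tau^2&\Delta\tau^2\\ \Delta\tau^2&\sigma^2+\Delta^2\tau^2\end{pmatrix}.
$$
The map $\vartheta\mapsto(B,\Omega)$ is a bijection onto pairs with $\Omega$ positive definite, and $\Delta=\Omega_{12}/\Omega_{11}$. As in GLiDeR, each covariate defines a group of two coefficients, here the row $B_j$.

The least squares estimate $\hat B$ is matrix normal with mean $B$, row covariance $(\mathbf V^T\mathbf V)^{-1}$ and column covariance $\Omega$. In a fixed orthonormal basis of the range of $I-P$, the data give $m$ *residual rows*. These are independent $N(0,\Omega)$ vectors, independent of $\hat B$. Let $\hat\Omega$ be their average outer product and $L$ its lower Cholesky factor. Then $\hat\Delta=\hat\Omega_{12}/\hat\Omega_{11}$.

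### 3.2 Auditing the discarded covariates

For a fixed set $S$, the expectation of $(A,Y)^T(P-P_S)(A,Y)/(p-|S|)$ equals $\Omega$ plus a positive semidefinite matrix. After standardization, the diagonal of that matrix measures the treatment and outcome signal omitted by $S$. Its off-diagonal entry determines the omitted-variable bias. Subtracting $\hat\Omega$ estimates all three entries with noise of order $n^{-1/2}$, which leads to the problem of Section 2.2. We select $S$ from a noisy copy of $\hat B$ so that selection does not distort this comparison.

### 3.3 Implementation

The inputs are a number $K\ge2$ and a continuous, compactly supported function $h$.

**Step 1 - Split the information.** Let $\tilde\Omega$ be the average outer product of the first $\lfloor n^{3/4}\rfloor$ residual rows. Draw a centered matrix normal $N$ with row covariance $(\mathbf V^T\mathbf V)^{-1}$ and column covariance $\tilde\Omega$. Set $B^+=\hat B+KN$ and $B^-=\hat B-N/K$.

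**Step 2 - Select groups.** Let $\hat S$ contain the $k=\lfloor p/K\rfloor$ indices with the largest values of $B_j^+\tilde\Omega^{-1}B_j^{+T}$.

**Step 3 - Audit the rest.** Compute
$$
\hat\Psi=\frac{(\mathbf VB^-)^T(I-P_{\hat S})\mathbf VB^-}{p-k}-\frac{\tilde\Omega}{K^2},\qquad
\nu^2=\frac{(1+K^{-2})^2}{p-k}+\frac1m .
$$

**Step 4 - Correct the saturated estimate.** Set
$$
\hat W=\frac{L^{-1}(\hat\Psi-\hat\Omega)L^{-T}}{\nu},\qquad
\tilde\Delta_h=\hat\Delta-\frac{1}{m\nu}\,\frac{L_{22}}{L_{11}}\,h(\hat W). \tag{3}
$$

### 3.4 Choosing $h$ and $K$

When $s=o(\sqrt n)$, let $K\to\infty$ with $(1+s)K^3=o(\sqrt n)$. Let $h=h_n$ run slowly through compactly supported approximations to near-maximizers of (2), as constructed in Lemma 2 of Appendix A. Approximating the explicit rule $h_0$ instead already gives a safe estimator with gain above one half. When $s$ is of order $\sqrt n$, we use $K=2$ and approximate $h_0$. A wrong guess about $s$ can reduce the gain but does not affect safety.

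## 4. Asymptotic results

### 4.1 The optimal gain and the sparsity threshold

**Theorem 1.** *Assume model (1) and $p/n\to\kappa\in(0,1)$. Suppose the eigenvalues of $\mathbf V^T\mathbf V/n$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.*

*(a) If $\max(s_A,s_Y)=o(\sqrt n)$, then $F(t)=g(t)$ for every $t\ge0$. The supremum is attained by GuARD with suitable sequences $K_n$ and $h_n$.*

*(b) $F(0)>0$ if and only if $\max(s_A,s_Y)=O(\sqrt n)$.*

By part (a), one estimator has both of the following properties:
$$
\sup_{\Theta_n}\frac{\operatorname{MSE}(\tilde\Delta)}{\operatorname{MSE}(\hat\Delta)}\le1+o(1),\qquad
\sup_{\Theta_n(s_A,s_Y)}\frac{\operatorname{MSE}(\tilde\Delta)}{\operatorname{MSE}(\hat\Delta)}\le1-\kappa g(0)+o(1).
$$
Given the first property, the constant in the second cannot be improved. It is smaller than $1-\kappa/2$, and no lower bound on the nonzero coefficients is needed. This does not conflict with Hájek's theorem, because a sparse model corresponds to the apex of the cone, not to an interior point.

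The theorem also shows what remains of the Hodges phenomenon. Since $g(t)<1$, any estimator that matches the oracle throughout the sparse class has unbounded worst-case relative risk. The upper bounds cover all estimators, including those that try to exclude instruments.

Part (b) involves the larger of the two sparsities. Suppose that no covariate affects the outcome directly, so $s_Y=0$, while $s_A/\sqrt n\to\infty$. Then no safe estimator has a uniform first-order gain. The same holds with the two models interchanged.

### 4.2 Binary treatments and arbitrary selection rules

Now let $(\mathbf V_i,A_i,Y_i)$ be independent and identically distributed, with the outcome model in (1). Suppose $\mathbf V_i$ consists of an intercept and $p-1$ jointly normal covariates with any nonsingular covariance. Let $A_i$ be binary with
$$
P(A_i=1\mid\mathbf V_i)=\pi(\mathbf V_i^T\gamma),\qquad E[\pi(\mathbf V_i^T\gamma)\{1-\pi(\mathbf V_i^T\gamma)\}]\ge c_1, \tag{4}
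$$
for an unknown link $\pi$ and a fixed $c_1>0$. A logistic link gives the type of model used in the correctly specified simulations of Koch et al. (2018).

Here we use the risk $E\{\hat\Omega_{11}(\tilde\Delta-\Delta)^2\}/\sigma^2$, which replaces $\tau^2$ by its estimate. The loss is zero if all subjects receive the same treatment. Gain and safety are defined as before, with infima also taken over the link and the covariate law.

Suppose an independent pilot sample is used to choose a set $\hat S$ containing the intercept. Apply Step 4 with
$$
k=|\hat S|,\qquad \hat\Psi=\frac{(A,Y)^T(P-P_{\hat S})(A,Y)}{p-k},\qquad \nu^2=\frac1{p-k}+\frac1m .
$$

**Theorem 2.** *In this setting, let $p/n\to\kappa\in(0,1)$, $t\ge0$ and $k_n=o(n)$. There are functions $h_n$ with the following properties.*

*(a) The estimator is $t$-safe for every selection rule with $|\hat S|\le k_n$.*

*(b) Suppose $s\ge1$, $s\log p=o(\sqrt n)$ and $k_n\ge2s+1$. Best subset selection in both models, on a pilot sample of suitable size $o(n)$, gives gain at least $g(t)-o(1)$ uniformly over $\|\gamma\|_0,\|\alpha\|_0\le s$.*

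Part (a) applies to GLiDeR itself, provided its selected set is capped at $k_n$ covariates. Giving the $o(n)$ pilot observations to the saturated estimator would change its risk by only $o(d_n)$.

Consider also the saturated doubly robust estimator, with a least squares outcome fit and a propensity fit that does not use $Y$. Given $(A,\mathbf V)$, it is linear in $Y$ and unbiased. By the Gauss–Markov theorem its risk is at least that of $\hat\Delta$, so both guarantees hold against it too.

## 5. Discussion

With proportionally many covariates, the data can show that little treatment signal and little outcome signal have been discarded. The Cauchy–Schwarz inequality then bounds the omitted confounding on the scale of the standard error. Theorem 1 measures exactly how much this information is worth. Either diagonal entry alone leaves the bias unbounded, which gives a decision-theoretic reason to select across both models.

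The results have several limitations. They are first-order statements about MSE, and do not provide confidence intervals or finite-sample guarantees. We report no simulations, and the slowly varying tuning sequences were chosen for the proofs. The outcome model is linear, normal and homoscedastic, and GuARD is not claimed to be doubly robust. The function $g$ is characterized by (2), but we have no closed form for it. For binary treatments we prove attainability only.

## Appendix A. The Gaussian problem

**Proof of Lemma 1.** The Mills ratio is decreasing and satisfies $r'(z)=zr(z)-1$. Hence $(1+x)f(x)-4f'(x)=1.4$ wherever $f<1$. On the interior of $\{f=1\}$ we have $x<-1$, so the same expression is negative. For $X\sim N(\mu,2)$, Stein's identity gives
$$
(1+\mu)Ef(X)^2=E\big[f(X)\{(1+X)f(X)-4f'(X)\}\big]\le1.4\,Ef(X).
$$
Put $w=f(W_{11})f(W_{22})$. Its two factors and $Z_{12}$ are independent, and $1+M_{12}^2\le(1+M_{11})(1+M_{22})$. Therefore
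$$
\Gamma(h_0,M)=2Ew-(1+M_{12}^2)Ew^2\ge(2-1.4^2)Ew>0 .
$$
The lower bound is continuous in $M$, so it is bounded away from zero on bounded sets.

At $M=0$, the following lower bounds hold for $X\sim N(0,2)$.

| Interval | $(-\infty,-1.5]$ | $(-1.5,-1]$ | $(-1,0]$ | $(0,1]$ | $(1,2]$ | $(2,3]$ |
|---|---|---|---|---|---|---|
| $f$ on the interval | 1 | 0.87 | 0.61 | 0.45 | 0.36 | 0.29 |
| Probability | 0.144 | 0.095 | 0.260 | 0.260 | 0.161 | 0.061 |

Thus $f(X)$ stochastically dominates the variable with these values and probabilities and with remaining mass at zero. That variable has mean above $0.577$ and second moment below $0.392$. Since $2w-w^2$ increases on $[0,1]$,
$$
\Gamma(h_0,0)\ge2(0.577)^2-(0.392)^2>0.51 .
$$

For the upper bound, let $h$ be feasible in (2) and put $\delta=W_{12}+h(W)$. Let every entry of $M$ equal $a=1+\sqrt{1+t}$. Feasibility gives $E_M\delta\ge1$. The likelihood ratio of $M$ against $0$ has null second moment $\exp(\operatorname{tr}M^2/2)=\exp(2a^2)$. By Cauchy–Schwarz, $E_0\delta^2\ge\exp(-2a^2)$, so $g(t)\le1-\exp(-2a^2)$. ∎

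**Lemma 2.** *Suppose $\Gamma(h,M)\ge-t$ for all $M\succeq0$, and let $\rho>0$. There is a continuous, compactly supported $\bar h$ such that $\Gamma(\bar h,M)\ge-t-\rho$ for all $M\succeq0$, and $\Gamma(\bar h,M)\ge\Gamma(h,M)-\rho$ if also $\|M\|\le1/\rho$.*

**Proof.** First clip $h$ to $[-a,a]$, obtaining $h_1$. If $|Z_{12}|\le a$, then $|Z_{12}+h_1|\le|Z_{12}+h|$. Otherwise $|Z_{12}+h_1|\le2|Z_{12}|$. Clipping therefore lowers $\Gamma$ by at most $4E(Z_{12}^2;|Z_{12}|>a)$, which is below $\rho/3$ for large $a$.

Next take a compactly supported $\chi$ with values in $[0,1]$, equal to one on $\{\|M\|\le1/\rho\}$, and with a small Lipschitz constant. Concavity of $\Gamma$ in its first argument gives $\Gamma\{\chi(M)h_1,M\}\ge\chi(M)\Gamma(h_1,M)$. Since $h_1$ is bounded, replacing the constant $\chi(M)$ by $\chi(M+Z)$ changes the left side by less than $\rho/3$, uniformly in $M$, once the Lipschitz constant is small enough.

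Finally, approximate $\chi h_1$ in Lebesgue $L^2$ by a continuous, compactly supported function. The densities of $M+Z$ are uniformly bounded, so this changes $\Gamma$ uniformly by less than $\rho/3$. ∎

## Appendix B. Attainability in Theorem 1

Fix a continuous, compactly supported $h$. Let $K=2$ or $K\to\infty$. GuARD is equivariant in law under $(A,Y)\mapsto(aA,bY+cA)$ for $a,b>0$. These maps preserve the risk and the supports of $\gamma$ and $\alpha$. We may therefore take $\Delta=0$ and $\Omega=I$. All stochastic orders below are uniform over the parameter set under consideration.

**B.1 The law after selection.** Let $\mathcal F$ be generated by $B^+$ and the residual rows used in $\tilde\Omega$. Put $H=(I+K^2\tilde\Omega)^{-1}$. By normal conditioning, $B^-$ given $\mathcal F$ is matrix normal with row covariance $(\mathbf V^T\mathbf V)^{-1}$, and with mean and column covariance
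$$
B'=B+(B^+-B)H(I-\tilde\Omega),\qquad
\Omega'=I+\tilde\Omega/K^2-(I-\tilde\Omega)H(I-\tilde\Omega).
$$
Moreover, $E\{\|\mathbf V(B'-B)\|_F^2\mid\tilde\Omega\}=p\operatorname{tr}\{(I-\tilde\Omega)H(I-\tilde\Omega)\}$. Since $H\preceq I$ and $\|\tilde\Omega-I\|^2=O_P(n^{-3/4})$,
$$
\Omega'-\tilde\Omega/K^2=I+o_P(n^{-1/2}),\qquad \|\mathbf V(B'-B)\|_F^2=O_P(n^{1/4}). \tag{5}
$$

In an $\mathcal F$-measurable orthonormal basis of the range of $P-P_{\hat S}$, the coordinates of $\mathbf VB^-$ are $C+N_0\Omega'^{1/2}$. Here $C$ holds the coordinates of $\mathbf VB'$. The $(p-k)\times2$ matrix $N_0$ is standard normal and independent of $\mathcal F$ and of the residual rows. Let $\hat\Omega_*$ be the average outer product of the residual rows not used in $\tilde\Omega$. Then $\hat\Omega=\hat\Omega_*+o_P(n^{-1/2})$. Define
$$
M_n=\frac{C^TC}{(p-k)\nu},\qquad
Z_n=\frac1\nu\left[(1+K^{-2})\left(\frac{N_0^TN_0}{p-k}-I\right)-(\hat\Omega_*-I)\right],
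$$
and put $\xi_n=m\nu(\hat\Omega_*)_{12}$. The matrix $M_n\succeq0$ is $\mathcal F$-measurable and does not depend on $h$. The pair $(Z_n,\xi_n)$ is independent of $\mathcal F$, and its law does not depend on $B$.

We have $(p-k)\nu\asymp\sqrt n$, so the cross terms between $C$ and $N_0$ contribute $O_P(n^{-1/4}\|M_n\|^{1/2})$ to $\hat\Psi/\nu$. Using (5) and $L=I+o_P(1)$, we obtain
$$
\hat W=M_n+Z_n+o_P(1+\|M_n\|),\qquad m\nu\hat\Delta=\xi_n+o_P(1). \tag{6}
$$
The limiting covariance of $\xi_n$ is $-1$ with $(Z_n)_{12}$ and zero with the diagonal of $Z_n$. The central limit theorem thus gives
$$
(Z_n,\xi_n)\Rightarrow(Z,\ \zeta-Z_{12}), \tag{7}
$$
where $\zeta$ is centered normal and independent of $Z$.

**B.2 The risk.** Put $\lambda=L_{22}/L_{11}$ and $b_n=1/(m^2\nu^2d_n)$. Then $b_n\to1$ if $K\to\infty$, and $b_n$ has a positive limit if $K=2$. From (3),
$$
\operatorname{Gain}(\tilde\Delta_h,\vartheta)=b_nE\{2m\nu\hat\Delta\,\lambda h(\hat W)-\lambda^2h(\hat W)^2\}.
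$$
The integrand is uniformly integrable, because $h$ is bounded and $m\nu\hat\Delta$ and $\lambda$ have bounded fourth moments. Also $\lambda=1+o_P(1)$.

By (6), $h(\hat W)-h(M_n+Z_n)=o_P(1)$. On bounded sets of $M_n$ this follows from uniform continuity. For large $\|M_n\|$, both terms vanish with probability close to one. The translates $h(M+\cdot)$ are uniformly bounded and equicontinuous, so (7) can be applied uniformly in $M$. Finally,
$$
E\{2(\zeta-Z_{12})h(M+Z)-h(M+Z)^2\}=\Gamma(h,M).
$$
Conditioning on $\mathcal F$ now gives
$$
\operatorname{Gain}(\tilde\Delta_h,\vartheta)=b_nE\,\Gamma(h,M_n)+o(1)\quad\text{uniformly on }\Theta_n. \tag{8}
$$

**B.3 The omitted signal under sparsity.** Suppose $\vartheta\in\Theta_n(s_A,s_Y)$ and $(1+s)K^3=O(\sqrt n)$. Let $J$ index the nonzero rows of $B$. Then $|J|\le2s\le k/2$ for large $n$.

Write $D=B^+-B$, and work on the event $I/2\preceq\tilde\Omega\preceq2I$, whose probability tends to one. There, $E(\|D_j\|^2\mid\tilde\Omega)\le(2+4K^2)/(c_0n)$. At least $k/2$ selected rows lie outside $J$, and each has a score at least as large as any unselected row. Hence
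$$
\max_{j\notin\hat S}\|B_j^+\|^2\le\frac8k\sum_{i=1}^p\|D_i\|^2=O_P(K^3/n).
$$
It follows that
$$
\|(I-P_{\hat S})\mathbf VB\|_F^2\le C_0n\sum_{j\in J\setminus\hat S}\|B_j\|^2
\le2C_0n\Big\{|J|\max_{j\notin\hat S}\|B_j^+\|^2+\sum_{j\in J}\|D_j\|^2\Big\}=O_P(sK^3).
$$
Together with (5), this yields
$$
\|M_n\|=O_P(sK^3/\sqrt n+n^{-1/4}). \tag{9}
$$

**B.4 Conclusion.** Let $s=o(\sqrt n)$ and choose $K$ as in Section 3.4. By Lemma 2, there are continuous, compactly supported $h^{(j)}$ with $\Gamma(h^{(j)},\cdot)\ge-t-1/j$ on the cone and $\Gamma(h^{(j)},0)\ge g(t)-1/j$. Each $\Gamma(h^{(j)},\cdot)$ is bounded and continuous.

By (8) and (9), there are increasing $n_j$ such that, for $n\ge n_j$, the gain with $h^{(j)}$ is at least $-t-2/j$ on $\Theta_n$ and at least $g(t)-2/j$ on the sparse class. Use $h^{(j)}$ for $n_j\le n<n_{j+1}$. The resulting sequence is $t$-safe and has limiting gain at least $g(t)$.

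If $s=O(\sqrt n)$, take $K=2$. By (9), there is a finite $a$ with $P(\|M_n\|\le a)\ge1/2$ throughout the sparse class for large $n$. By the proof of Lemma 1, $\Gamma(h_0,M)\ge c>0$ on this part of the cone. Apply Lemma 2 to $h_0$ and repeat the diagonal argument. The resulting sequence is safe, with limiting gain at least $(c/2)\lim b_n>0$. ∎

## Appendix C. Upper bounds in Theorem 1

We use a standard consequence of Prohorov's theorem and Le Cam's third lemma (van der Vaart, 1998, Chapters 6–9). Suppose a family is locally asymptotically normal and $U_n$ is tight at the null parameter. Then, along one subsequence, $U_n$ converges in law under every local parameter to a single randomized estimator $U$ in the Gaussian limit experiment. By the portmanteau theorem, limiting upper bounds on quadratic risk pass to $U$.

Let $Q$ have orthonormal columns spanning those of $\mathbf V$. Risk bounds that are uniform on $\Theta_n$ remain valid after averaging over any prior on $B$.

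**C.1 Proof that $F(t)\le g(t)$.** Take a $t$-safe sequence with limiting worst-case gain $g_1$ on the sparse class. Let $J_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For fixed $\theta\in\mathbb R$ and $M\succeq0$, set
$$
\Omega=I+\sqrt{d_n}\,(\theta J_0-M),\qquad \Psi=\Omega+\frac np\sqrt{d_n}\,M .
$$
Draw the rows of $Q^T\mathbf VB$ independently from $N(0,\Psi-\Omega)$. Marginally, the data consist of $p$ independent $N(0,\Psi)$ rows and $m$ independent $N(0,\Omega)$ rows. Also $\Delta/\sqrt{d_n}\to\theta-M_{12}$ and $\sigma/\tau\to1$. When $M=0$ we have $\alpha=\gamma=0$, so the parameter lies in the sparse class.

Let $\hat\Psi_0$ be the average outer product of the first $p$ rows. Put $v=(1-\kappa)/\kappa$ and
$$
T_n=\frac{(p\hat\Psi_0+m\hat\Omega)_{12}}{n\sqrt{d_n}},\qquad W_n=m\sqrt{d_n}\,(\hat\Psi_0-\hat\Omega).
$$
Expanding the normal log-likelihood ratio against $(\theta,M)=(0,0)$ gives
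$$
\frac{\theta T_n}{v}-\frac{\theta^2}{2v}+\frac12\operatorname{tr}(MW_n)-\frac14\operatorname{tr}M^2+o_P(1).
$$
The limit experiment therefore observes independent $T\sim N(\theta,v)$ and $W=M+Z$. Since $R(\hat\Delta,\vartheta)/d_n\to v+1$, a subsequential limit $U$ of $\tilde\Delta/\sqrt{d_n}$ satisfies
$$
E_{\theta,M}(U-\theta+M_{12})^2\le v+1+t,\qquad E_{\theta,0}(U-\theta)^2\le v+1-g_1
$$
for all $\theta$ and all $M\succeq0$.

Now average over $\theta\sim N(0,j)$, and put $a_j=j/(j+v)$. Given $(T,W,U)$, the parameter $\theta$ has mean $a_jT$ and variance $a_jv$. The averaged risk is thus $a_jv+E_M(a_jT-U-M_{12})^2$. The function $\delta_j(W)=E(a_jT-U\mid W)$ does not depend on $M$. By Jensen's inequality,
$$
E_M(\delta_j-M_{12})^2\le1+t+(1-a_j)v,\qquad E_0\delta_j^2\le1-g_1+(1-a_j)v .
$$

The $\delta_j$ are bounded in $L^2$ under $M=0$. By weak compactness and Mazur's lemma, some convex combinations of their tails converge almost everywhere to a function $\delta$. The laws of $W$ are mutually absolutely continuous, so convexity and Fatou's lemma give $E_M(\delta-M_{12})^2\le1+t$ for all $M\succeq0$, and $E_0\delta^2\le1-g_1$. Thus $h=\delta-W_{12}$ is feasible in (2), and $g_1\le g(t)$. With Appendix B, this proves part (a).

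**C.2 Proof that $F(0)=0$ unless $s=O(\sqrt n)$.** The saturated estimator shows that $F(0)\ge0$. For the reverse inequality, suppose first that $s_A/\sqrt n\to\infty$ along a subsequence. We may assume $s_A\le p$. Choose $a_n\to\infty$ with $a_n^2\sqrt n/s_A\to0$, and set
$$
\ell=a_n/\sqrt n,\qquad q=s_A/(2p),\qquad u=\ell/q .
$$
Then $a_nu\to0$.

Fix $\Omega=I$ and $\alpha=0$. Consider two priors under which the coordinates of $\sqrt{C_0n}\,\gamma$ are independent. Under the *sparse prior*, each has law $(1-q)\delta_0+qN(0,u)$, so $\|\gamma\|_0\le s_A$ with probability tending to one. Under the *dense prior*, each has law $N(0,\ell)$.

*The two priors are asymptotically indistinguishable.* Only the first column of $\hat B$ has a different law under the two priors. Since $(\mathbf V^T\mathbf V)^{-1}\succeq I/(C_0n)$, that column can be generated by adding independent noise to an observation from $N\{\gamma,I/(C_0n)\}$. Writing $\phi_a$ for the $N(0,a)$ density, it suffices to compare the $p$-fold products of
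$$
f_1=(1-q)\phi_1+q\phi_{1+u}\qquad\text{and}\qquad f_2=\phi_{1+qu}.
$$
For $0\le a,b<1$ we have $\int\phi_{1+a}\phi_{1+b}/\phi_1=(1-ab)^{-1/2}=\sum_{j\ge0}\beta_j(ab)^j$, with $0<\beta_j\le1$. The terms $j=0,1$ cancel in the next display:
$$
\int\frac{(f_1-f_2)^2}{\phi_1}=\sum_{j\ge2}\beta_j(q-q^j)^2u^{2j}\le\frac{q^2u^4}{1-u^2}.
$$
Because $f_2\ge\phi_1/\sqrt{1+qu}$, it follows that $p\,\chi^2(f_1,f_2)=O(a_n^2u^2)\to0$. The total variation distance between the two laws of the data therefore tends to zero. This remains true if the sparse prior is conditioned on $\|\gamma\|_0\le s_A$.

*No safe estimator gains under the dense prior.* Take $Q$ to consist of left singular vectors of $\mathbf V$, and let $c=c_0/C_0$. Under the dense prior, the rows of $Q^T(A,Y)$ are independent, with laws $N\{0,\operatorname{diag}(1+\ell_j,1)\}$ for some $\ell_j\ge c\ell$. For fixed $\theta\in\mathbb R$, put $x=\theta/\sqrt m$ and
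$$
\Omega_\theta=\begin{pmatrix}1&x\\x&1-x^2/(c\ell)\end{pmatrix},\qquad
\Lambda_{\theta j}=\begin{pmatrix}\ell_j&-x\\-x&x^2/(c\ell)\end{pmatrix}\succeq0 .
$$
Use error covariance $\Omega_\theta$, and draw row $j$ of $Q^T\mathbf VB$ independently from $N(0,\Lambda_{\theta j})$. The case $\theta=0$ is the dense prior.

The sum $\Omega_\theta+\Lambda_{\theta j}$ does not depend on $\theta$, so only the residual rows are informative. Since $x^2/\ell=o(n^{-1/2})$, the limit experiment is a single $N(\theta,1)$ observation. Also $\sqrt m\,\Delta\to\theta$ and $\sigma/\tau\to1$.

For a safe sequence, a subsequential limit $U$ of $\sqrt m\,\tilde\Delta$ has risk at most one for every $\theta$. A single $N(\theta,1)$ observation is admissible for its mean under squared error (Blyth, 1951), including among randomized estimators by Jensen's inequality. Hence $E_0U^2=1$.

The same limit law holds under the conditioned sparse prior. The lower limit of $mE\tilde\Delta^2$ under that prior is therefore at least one. Consequently, the worst-case gain on $\Theta_n(s_A,s_Y)$ is at most $o(1)$ along the subsequence.

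If instead $s_Y/\sqrt n\to\infty$ along a subsequence, set $\gamma=0$ and put the priors on $\alpha$. Interchange the diagonal entries of $\Omega_\theta$ and of $\Lambda_{\theta j}$. Again $\sqrt m\,\Delta\to\theta$, and the argument is unchanged. With Appendix B, this proves part (b). ∎

## Appendix D. Proof of Theorem 2

By equivariance of (3) for a given $\hat S$, take $\Delta=0$ and $\sigma=1$. By (4), $A$ is constant with probability at most $2(1-c_1)^n$. Almost surely, none of the finitely many nonconstant binary vectors lies in the column space of $\mathbf V$. We may thus work on the event that $A$ is nonconstant, where $\hat\Omega_{11}>0$.

**Part (a).** Condition on the pilot sample. Let $P_0$ project onto the span of $(\mathbf V_{\hat S},\mathbf V\gamma,\mathbf V\alpha)$, which has dimension $k_0\in[k,k+2]$. Let $\mathcal F$ be generated by the pilot sample, these columns, $A$ and $P_0e$. Define
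$$
\hat\tau^2=\frac{A^T(I-P_0)A}{n-k_0},\qquad D=(A/\hat\tau,\ Y),\qquad
M_n=\frac{D^T(P_0-P_{\hat S})D}{(p-k)\nu}.
$$
Then $M_n\succeq0$ is $\mathcal F$-measurable.

By normality, a linear change of covariates makes the remaining $p-k_0$ columns standard normal and independent of $(\mathbf V_{\hat S},\mathbf V\gamma,\mathbf V\alpha,A,e)$. Given $\mathcal F$, the range of $P-P_0$ is therefore a uniformly random subspace of the range of $I-P_0$. Independently, $(I-P_0)Y$ is standard normal in the latter space.

Rotation invariance now gives the joint conditional law of $D^T(P-P_0)D$ and $D^T(I-P)D$. Take an $(n-k_0)\times2$ standard normal matrix and rescale its first column to have length $\sqrt{n-k_0}$. The two matrices are distributed as the cross-products of its first $p-k_0$ rows and of its last $m$ rows.

The rescaling factor is $1+o_P(1)$ and is common to both blocks. It changes the difference of their average outer products by $o_P(n^{-1/2})$. Thus (6) and (7) hold with $\hat\Delta$ replaced by $L_{21}$, and with $(Z_n,\xi_n)$ independent of $\mathcal F$ given the pilot sample.

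The loss equals $\{L_{21}-L_{22}h(\hat W)/(m\nu)\}^2$, where $\sqrt m\,L_{21}\sim N(0,1)$ and $mL_{22}^2\sim\chi^2_{m-1}$. The argument of B.2 therefore gives
$$
\operatorname{Gain}=E\,\Gamma(h,M_n)+o(1),
$$
uniformly over the model and over selection rules with $k\le k_n$. The diagonal choice of $h_n$ in B.4 proves part (a).

**Part (b).** It suffices to show that $M_n=o_P(1)$ uniformly on the sparse class, since the diagonal sequence can then be slowed as in B.4. Choose a pilot size $n_1=o(n)$ with $\sqrt n\,s\log p=o(n_1)$. All sets below contain the intercept.

Write $A=\mathbf V\gamma^\circ+\eta^\circ$ for the population linear projection. By normality, $\mathbf V_i^T\gamma^\circ$ is an affine function of $\mathbf V_i^T\gamma$, so $\gamma^\circ$ has at most $s$ nonzero slopes. The residual $\eta_i^\circ$ is a function of $(A_i,\mathbf V_i^T\gamma)$, with variance at least $c_1$ and a uniformly bounded fourth moment.

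Let $P_S^+$ project onto the span of $(\mathbf V_S,\mathbf V\gamma,\mathbf V\alpha)$. In either sample,
$$
\max_{|S|\le2s+1}\|P_S^+\eta^\circ\|^2=O_P(s\log p). \tag{10}
$$
To see this, note that the projection of $\eta^\circ$ on the intercept and $\mathbf V\gamma$ has squared norm $O_P(1)$, by population orthogonality and the moment bound. Given $(A,\mathbf V\gamma)$, the rest of the range of $P_S^+$ is a uniformly random subspace of dimension at most $2s+1$ in the orthogonal complement of those two vectors. Chi-squared tail bounds and a union bound over $S$ give (10).

On the pilot sample, fit $A$ by least squares on the best set of $s$ covariates and the intercept, obtaining $\check\gamma$. Fit $Y$ in the same way with $A$ always included, obtaining $(\check\Delta,\check\alpha)$. Let $\hat S$ be the union of the two sets; it is unaffected by our standardization of $Y$. Compare each residual sum of squares with its value at the true coefficients. By (10) and the corresponding chi-squared bound for $e$,
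$$
\|\mathbf V(\check\gamma-\gamma^\circ)\|^2+\|\check\Delta A+\mathbf V(\check\alpha-\alpha)\|^2=O_P(s\log p).
$$

With probability tending to one, $\|(I-P_S)A\|^2\ge\|(I-P_S^+)\eta^\circ\|^2\ge c_1n_1/2$ for all $|S|\le2s+1$. Project the second vector in the display off the columns supporting $\check\alpha-\alpha$. This gives $n_1\check\Delta^2=O_P(s\log p)$. Since $\|A\|^2\le n_1$, we also obtain $\|\mathbf V(\check\alpha-\alpha)\|^2=O_P(s\log p)$.

Because $s\log p=o(n_1)$, normal covariance concentration shows that pilot and population second moments agree within a factor of two for all linear combinations of at most $2s+1$ covariates, with probability tending to one. Both population squared prediction errors are thus $O_P(s\log p/n_1)$. On the main sample, Markov's inequality gives
$$
\|\mathbf V(\check\gamma-\gamma^\circ)\|^2+\|\mathbf V(\check\alpha-\alpha)\|^2=O_P(ns\log p/n_1)=o_P(\sqrt n).
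$$
Hence
$$
\|(P_0-P_{\hat S})A\|\le\|\mathbf V(\check\gamma-\gamma^\circ)\|+\|P_0\eta^\circ\|=o_P(n^{1/4}),
$$
and likewise $\|(P_0-P_{\hat S})Y\|=o_P(n^{1/4})$. By (10), $\hat\tau^2\ge c_1/2$ with probability tending to one. Since $(p-k)\nu\asymp\sqrt n$, we conclude that $M_n=o_P(1)$. ∎

## References

Anderson BM, Anderson TW, Olkin I. Maximum likelihood estimators and likelihood ratio criteria in multivariate components of variance. Annals of Statistics. 1986; 14:405–417.

Armstrong TB, Kline P, Sun L. Adapting to misspecification. arXiv:2305.14265. 2023.

Baraud Y. Non-asymptotic minimax rates of testing in signal detection. Bernoulli. 2002; 8:577–606.

Belloni A, Chernozhukov V, Hansen C. Inference on treatment effects after selection among high-dimensional controls. Review of Economic Studies. 2014; 81:608–650.

Bickel PJ. Parametric robustness: small biases can be worthwhile. Annals of Statistics. 1984; 12:864–879.

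Blyth CR. On minimax statistical decision procedures and their admissibility. Annals of Mathematical Statistics. 1951; 22:22–42.

Bradic J, Chernozhukov V, Newey WK, Zhu Y. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213. 2019.

Brown LD. An ancillarity paradox which appears in multiple linear regression. Annals of Statistics. 1990; 18:471–493.

Hájek J. Local asymptotic minimax and admissibility in estimation. Proceedings of the Sixth Berkeley Symposium. 1972; 1:175–194.

Hansen BE. Efficient shrinkage in parametric models. Journal of Econometrics. 2016; 190:115–132.

Hodges JL, Lehmann EL. The use of previous experience in reaching statistical decisions. Annals of Mathematical Statistics. 1952; 23:396–407.

Ingster YI, Tsybakov AB, Verzelen N. Detection boundary in sparse regression. Electronic Journal of Statistics. 2010; 4:1476–1526.

Koch B, Vock DM, Wolfson J. Covariate selection with group lasso and doubly robust estimation of causal effects. Biometrics. 2018; 74:8–17.

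Leeb H, Pötscher BM. Sparse estimators and the oracle property, or the return of Hodges' estimator. Journal of Econometrics. 2008; 142:201–211.

Leiner J, Duan B, Wasserman L, Ramdas A. Data fission: splitting a single data point. Journal of the American Statistical Association. 2025; 120:135–146.

Liu L, Mukherjee R, Robins JM. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. Statistical Science. 2020; 35:518–539.

Moosavi N, Häggström J, de Luna X. The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. Statistical Science. 2023; 38:1–12.

Rasines DG, Young GA. Splitting strategies for post-selection inference. Biometrika. 2023; 110:597–614.

Shortreed SM, Ertefaie A. Outcome-adaptive lasso: variable selection for causal inference. Biometrics. 2017; 73:1111–1122.

Spiess J. Unbiased shrinkage estimation. arXiv:1708.06436. 2017.

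Stein C. Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. Annals of the Institute of Statistical Mathematics. 1964; 16:155–160.

van der Vaart AW. Asymptotic Statistics. Cambridge University Press; 1998.
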